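# Generalisation by Halving the Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the PAC bound of Marcu and Prügel-Bennett, in which the *attunement* of a learning machine takes the place of its capacity. We compare the density of risks after training at $r$ and at $r/2$, and integrate. No moment generating function, gamma function estimate, auxiliary random variable or optimisation is needed. The proof covers all positive values of the parameters and improves the constants. It also applies beyond the beta distribution, in particular to the realisable perceptron. For that machine we show that the bound still holds when fluctuations in the training set are taken into account.

## 1 Introduction

Classical guarantees for empirical risk minimisation (ERM) ask for enough training examples to rule out every hypothesis of high risk (Valiant, 1984; Blumer et al., 1989). The number required grows with the capacity of the learning machine. Marcu and Prügel-Bennett (2019), henceforth MPB, ask only that a randomly chosen hypothesis that fits the data should be good. What matters then is the distribution of risks, $\rho(r)$, and especially the exponent $a$ in its growth, $r^{a-1}$, near zero. They call this exponent the attunement.

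Their main theorem (Lemma 1 of their paper) makes this quantitative. If the risks follow a $\mathrm{Beta}(a,b)$ distribution then, in the annealed model described below,

$$
m\;\ge\;\frac{2\,(a+\ln(1/\delta))}{\epsilon}+2a-b+1 \tag{1}
$$

examples give a risk below $\epsilon$ with probability at least $1-\delta$. Their proof follows the Chernoff method. It bounds a moment generating function by a gamma integral, estimates a ratio of gamma functions, optimises a parameter, and simplifies the outcome through a chain of logarithmic inequalities.

None of these steps is necessary. Consider what happens when a risk $r\ge\epsilon$ is halved. The power law makes hypotheses rarer by a constant factor, but each of them becomes exponentially more likely to fit the training set. With enough examples, the density $f$ of risks after training therefore satisfies

$$
f(r)\le\frac{\delta}{2}\,f(r/2).
$$

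The right-hand side has integral at most $\delta$, because $f$ is a probability density. This is the entire argument.

Section 2 sets out the model and the bound, and the complete proof is in Appendix A. The other sections are not needed for it. Section 3 applies the same argument to other distributions of risks. Section 4 shortens MPB's derivation of the expected risk for a fixed training set, and Section 5 removes the annealed approximation for the perceptron. Appendix B covers their asymptotic formula for the expected risk.

Predicting learning curves from the distribution of risks goes back at least to Schwartz et al. (1990). The annealed approximation is discussed by Seung et al. (1992), and MPB's approach is continued by Belcher et al. (2022). Mathematically, (1) is a tail bound for the beta distribution, and sharper ones are known. Dümbgen (1998, Proposition 2.1) gives a Kullback–Leibler bound, which can be proved by representing a beta variable through two gamma variables (see Dümbgen and Wellner, 2014). Skorski (2023) obtains a Bernstein bound from a recursion for the moments.

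The closest work is that of Henzi and Dümbgen (2023). Their Proposition 3.1 compares beta tail probabilities at two points. Taken at $\epsilon/2$ and $\epsilon$, it implies our bound for the beta distribution, including the improved constant. Their exponential bounds, and the refinement by Perrault (2025), rest on analysing an auxiliary ratio of derivatives. Rescaling the beta integral and taking ratios in which its normalisation cancels both appear in their paper, and we claim neither device as new. What we contribute is the reduction of MPB's theorem to one pointwise comparison of densities, together with the extensions in Sections 3 and 5.

## 2 Framework

We consider classification with a hypothesis space $\mathcal H$ that carries a probability measure. The risk of a hypothesis is the probability that it misclassifies a new example, and $\rho(r)$ is the density of the risk of a random hypothesis. Given $m$ independent training examples, let $\mathcal H_{\rm ERM}$ be the set of hypotheses that classify all of them correctly. Gibbs learning draws a hypothesis from the measure conditioned on $\mathcal H_{\rm ERM}$. We denote its risk by $R_{\rm ERM}$.

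A hypothesis of risk $r$ lies in $\mathcal H_{\rm ERM}$ with probability $(1-r)^m$. The *annealed approximation* takes the surviving proportion of such hypotheses to equal this mean value. Then $R_{\rm ERM}$ has density

$$
f(r)=\frac{(1-r)^m\rho(r)}{\int_0^1(1-s)^m\rho(s)\,\mathrm ds},\qquad 0<r<1. \tag{2}
$$

This is a hypothesis of MPB's theorem. We assume it throughout, except in Sections 4 and 5.

### 2.1 Classification: the β-Risk Model

In the β-Risk model $\rho(r)\propto r^{a-1}(1-r)^{b-1}$ with $a,b>0$, so that

$$
f(r)\propto r^{a-1}(1-r)^n,\qquad n=m+b-1. \tag{3}
$$

We show in Appendix A that $\mathbb P(R_{\rm ERM}<\epsilon)\ge1-\delta$ whenever

$$
m\;\ge\;\frac{2\,(a\ln2+\ln(1/\delta))}{\epsilon}-b+1. \tag{4}
$$

Any $m$ satisfying (1) satisfies (4), since we have replaced $a$ by $a\ln 2$ and dropped the term $2a$. The range $0<a<1$ needs no separate treatment. The original proof does not cover this range as written: it uses $\Gamma(a+b+m)/\Gamma(b+m)\le(a+b+m-1)^a$, which is reversed there by Gautschi's inequality.

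MPB's main text quotes the bound with $-2b$ where their lemma has $-b$. That version also follows from (4) when $b\le2a$, which includes their choices $b=a$ and $b=a/(k-1)$ for $k$ classes. It is false for unrestricted $b$. With $a=2$, $\delta=\mathrm e^{-5}$ and $b=7/\epsilon+5/2$ it would allow $m=0$, whereas the tail probability $(1+b\epsilon)(1-\epsilon)^b$ tends to $8\mathrm e^{-7}>\delta$ as $\epsilon\to0$.

The shortest alternative proof we know for real $a$ and $b$ is a streamlined form of the gamma argument. One writes $R_{\rm ERM}=G/(G+G')$ with independent gamma variables and applies Markov's inequality to $\exp(\lambda((1-\epsilon)G-\epsilon G'))$ for a suitable $\lambda$. This requires the beta–gamma representation, which is a two-dimensional change of variables. It also requires two moment generating functions, each found by rescaling an integral. Our proof makes a single rescaling, directly on $f$, and dispenses with the rest.

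## 3 Other Distributions of Risks

The argument uses very little about the beta distribution. Suppose only that

$$
\rho(r)\le2^{a-1}\rho(r/2)\qquad\text{for }0<r<1. \tag{5}
$$

Related conditions on ratios of prior mass are familiar in Bayesian statistics (Ghosal et al., 2000). For $r\ge\epsilon$ we have $1-r\le(1-r/2)^2\le\mathrm e^{-\epsilon/2}(1-r/2)$. Equations (2) and (5) then give $f(r)\le2^{a-1}\mathrm e^{-m\epsilon/2}f(r/2)$, and integrating,

$$
\int_\epsilon^1f(r)\,\mathrm dr\le2^a\,\mathrm e^{-m\epsilon/2}. \tag{6}
$$

### 3.1 Realisable Perceptron

Let the inputs $\boldsymbol x$ be standard normal in $\mathbb R^p$, where $p\ge2$, with labels $y=\operatorname{sgn}(\boldsymbol x^{\mathsf T}\boldsymbol w^*)$ for a fixed unit vector $\boldsymbol w^*$. The hypotheses are unit weight vectors with the uniform measure. A vector at angle $\theta$ to $\boldsymbol w^*$ has risk $\theta/\pi$, so $\rho(r)\propto\sin^{p-2}(\pi r)$.

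MPB approximate this density by a beta density. For a PAC bound we can use it as it stands. Since $\sin(\pi r)\le2\sin(\pi r/2)$, condition (5), and hence (6), holds with $a=p-1$.

## 4 Revisiting the Expected Risk

MPB also compute the expected risk for a fixed training set $\mathcal D$, using an integral representation of the indicator function and a binomial expansion. Conditioning gives their formula directly.

Draw $H$ hypotheses independently, and let $\chi_h$ indicate whether $h$ fits $\mathcal D$. Write $M_0=\mathbb E[\chi_h\mid\mathcal D]>0$ and $M_1=\mathbb E[R_h\chi_h\mid\mathcal D]$, where $R_h$ is the risk of $h$. We average the risk over the hypotheses that fit, counting an empty average as zero, as MPB's calculation does.

Given all the indicators, each hypothesis that fits has expected risk $M_1/M_0$. Their average therefore has the same expectation, provided there is at least one of them. This happens with probability $1-(1-M_0)^H$, so

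$$
\mathbb E[R_{\rm ERM}\mid\mathcal D]=\frac{M_1}{M_0}\left(1-(1-M_0)^H\right).
$$

## 5 Fluctuations in the Perceptron

MPB argue from an approximate calculation that the annealed model is conservative for the perceptron of Section 3.1. We prove this for every $p\ge2$ and every $m$, with probabilities taken over both the training set and the Gibbs draw.

We use the following inequality of Slepian (1962). If $X$ and $Y$ are centred Gaussian vectors with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then

$$
\mathbb P(X_i>0\text{ for all }i)\le\mathbb P(Y_i>0\text{ for all }i).
$$

Put $\boldsymbol z_i=y_i\boldsymbol x_i$. The proportion of weight vectors that fit the data is

$$
M_0=\mathbb P_{\boldsymbol g}\!\left(\boldsymbol g^{\mathsf T}\boldsymbol z_i>0\text{ for all }i\right),\qquad\boldsymbol g\sim\mathcal N(\boldsymbol0,\mathbf I),
$$

which is almost surely positive. Gibbs learning has density $1/M_0$ on $\mathcal H_{\rm ERM}$. Averaging over training sets, the true density of $R_{\rm ERM}$ is

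$$
q(r)=\rho(r)\,(1-r)^m\,\phi(r),\qquad\phi(r)=\mathbb E\left[1/M_0\mid\boldsymbol w\in\mathcal H_{\rm ERM}\right].
$$

Here $\boldsymbol w$ is a fixed vector of risk $r$, and by rotational symmetry it does not matter which.

Given $\boldsymbol w\in\mathcal H_{\rm ERM}$, the $\boldsymbol z_i$ are independent standard normal vectors conditioned to have positive inner product with both $\boldsymbol w$ and $\boldsymbol w^*$. This region is a wedge of angle $\pi(1-r)$. In suitable orthonormal coordinates we can therefore write

$$
\boldsymbol z_i=\big(s_i\cos((1-r)\alpha_i),\;s_i\sin((1-r)\alpha_i),\;\boldsymbol u_i\big).
$$

Here $\alpha_i$ is uniform on $(-\pi/2,\pi/2)$, $s_i$ is the length of a standard normal vector in the plane, and $\boldsymbol u_i$ is standard normal in $\mathbb R^{p-2}$. These variables are independent and their laws do not involve $r$, so we may use the same ones for every $r$. With them held fixed, the covariance of $\boldsymbol g^{\mathsf T}\boldsymbol z_i$ and $\boldsymbol g^{\mathsf T}\boldsymbol z_j$ is

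$$
\boldsymbol z_i^{\mathsf T}\boldsymbol z_j=s_is_j\cos\big((1-r)(\alpha_i-\alpha_j)\big)+\boldsymbol u_i^{\mathsf T}\boldsymbol u_j.
$$

This is constant in $r$ when $i=j$. Otherwise it is non-decreasing in $r$, because $|\alpha_i-\alpha_j|<\pi$. By Slepian's inequality $M_0$ is non-decreasing in $r$. Hence $\phi$, and with it $q/f$, is non-increasing.

Now fix $0<\epsilon<1$. If $q(\epsilon)\le f(\epsilon)$ then $q\le f$ on $[\epsilon,1)$. If not, then $q\ge f$ on $(0,\epsilon]$. Both densities integrate to one, so in either case

$$
\mathbb P(R_{\rm ERM}\ge\epsilon)=\int_\epsilon^1q(r)\,\mathrm dr\le\int_\epsilon^1f(r)\,\mathrm dr\le2^{p-1}\mathrm e^{-m\epsilon/2},
$$

where the last step is (6). That a sample of order $(p+\ln(1/\delta))/\epsilon$ suffices for this problem is known (Long, 2003). The comparison above shows that, for Gibbs learning, annealed tail bounds hold with their constants unchanged.

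## 6 Conclusions

The PAC bound for the β-Risk model comes down to a balance between two factors. Halving the risk costs a factor $2^a$ in the mass of available hypotheses, and gains a factor of at least $\mathrm e^{m\epsilon/2}$ in their chance of fitting the data. This explains why the attunement appears where $\ln|\mathcal H|$ stands in the classical bound. It also shows that the beta form is inessential, since condition (5) is enough.

Like MPB's theorem, our general bound concerns the annealed model. We have justified that model as an upper bound only for the realisable perceptron, and make no claim about their conjecture that it is conservative in general.

# Appendices

## A Proof of the Probably Approximately Correct Bound

**Theorem 1.** *Let $\rho$ be the $\mathrm{Beta}(a,b)$ density with $a,b>0$, and let $R_{\rm ERM}$ have the density (2). For any $\epsilon>0$ and $\delta>0$, if*

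$$
m\;\ge\;\frac{2\,(a\ln2+\ln(1/\delta))}{\epsilon}-b+1,
$$

*and in particular if (1) holds, then $\mathbb P(R_{\rm ERM}<\epsilon)\ge1-\delta$.*

**Proof.** The claim is trivial unless $\epsilon<1$ and $\delta<1$. With $n=m+b-1$, the hypothesis then gives $n>0$ and $2^a\mathrm e^{-n\epsilon/2}\le\delta$. Since $f(r)\propto r^{a-1}(1-r)^n$ and $1-r\le(1-r/2)^2$, for $\epsilon\le r<1$ we have

$$
\frac{f(r)}{f(r/2)}=2^{a-1}\left(\frac{1-r}{1-r/2}\right)^{n}\le2^{a-1}(1-r/2)^n\le2^{a-1}\mathrm e^{-n\epsilon/2}\le\frac\delta2.
$$

Therefore

$$
\mathbb P(R_{\rm ERM}\ge\epsilon)=\int_\epsilon^1f(r)\,\mathrm dr\le\frac\delta2\int_\epsilon^1f(r/2)\,\mathrm dr=\delta\int_{\epsilon/2}^{1/2}f(s)\,\mathrm ds\le\delta.\qquad\blacksquare
$$

## B Asymptotic Expected Risk

MPB find the expected risk for large $m$ by integrating a power series for $\rho$ term by term. For completeness we give their calculation using only the first term, with the remainder controlled as in the standard proof of Watson's lemma.

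Suppose that $|\rho(r)-c_0r^{a-1}|\le Cr^a$ on $(0,\eta]$, where $a,c_0>0$ and $0<\eta<1$. Put

$$
I_k=\int_0^1r^k(1-r)^m\rho(r)\,\mathrm dr,\qquad B_k=\int_0^1r^{a+k-1}(1-r)^m\,\mathrm dr.
$$

Splitting the integrals at $\eta$ gives, for $k=0,1$,

$$
|I_k-c_0B_k|\le C\,B_{k+1}+(1+c_0/a)(1-\eta)^m.
$$

The first term is $O(B_k/m)$, because $B_{k+1}/B_k=(a+k)/(a+k+m+1)$. So is the second, because it is exponentially small, while integrating over $(0,1/m)$ alone gives $B_k\ge m^{-a-k}/(4(a+k))$ for $m\ge2$. Hence

$$
\mathbb E[R_{\rm ERM}]=\frac{I_1}{I_0}=\frac{a}{a+m+1}\left(1+O\!\left(\frac1m\right)\right)=\frac am+O\!\left(\frac1{m^2}\right).
$$
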